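# Minimax Contextual Dynamic Pricing with Heavy-Tailed and Changing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to buyers whose valuations are an unknown function of a context plus noise of unknown law, and she observes only whether each sale occurs. Existing $\tilde O(T^{2/3})$ regret guarantees require bounded, identically distributed noise. We remove both requirements and assume only that the upper tail of the noise is $O(s^{-\tau})$, with $1<\tau\le2$. For linear valuations, adaptive contexts, and a noise law with $S-1$ abrupt changes and total drift $V$, the minimax regret is, up to logarithmic factors,
$$d^{\frac{\tau}{2+\tau}}T^{\frac{2}{2+\tau}}+S^{\frac1\kappa}T^{1-\frac1\kappa}+V^{\frac1{\kappa+1}}T^{\frac{\kappa}{\kappa+1}},\qquad \kappa=\max\Big\{3,\frac{\tau}{\tau-1}\Big\}.$$
In particular, for a fixed law the rate $T^{2/3}$ survives exactly when $\tau\ge3/2$. We also determine the minimax rate for Hölder valuations when the noise law depends on the context. The upper bounds hold in expectation, and the policy attaining them is not computationally efficient.

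## 1 Introduction

In contextual dynamic pricing, a seller sees a description $x_t$ of a sale, posts a price, and learns whether it was accepted. In the standard model, the buyer's valuation is $g(x_t)+\xi_t$, where both $g$ and the law of $\xi_t$ are unknown. Tullii, Gaucher, Merlis and Perchet [17] proved that their algorithm VAPE has regret $\tilde O((dT)^{2/3})$ when $g$ is linear in dimension $d$, even for adaptively chosen contexts. Their theorem needs noise that is bounded, centered and i.i.d., with a Lipschitz distribution function. They ask what happens when its law changes over time or with the context.

These conditions exclude markets in which a few buyers would pay far more than the others, and markets whose population evolves. This paper determines the regret in such markets.

### 1.1 Related Work

The rate $T^{2/3}$ for posted prices goes back to Kleinberg and Leighton [12]. For linear valuations with unknown bounded noise, Xu and Wang [18] proved an upper bound $\tilde O(T^{3/4})$ and a lower bound $\tilde\Omega(T^{2/3})$. After [17], Gong, You and Zhang [8] improved the dependence on $d$, and Xu and Wang [19] removed the Lipschitz condition. Both papers assume i.i.d. contexts and one bounded noise law. Smoother noise is studied in [9], and non-parametric pricing in [6, 17].

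Work on non-stationary contextual pricing lets the parameter move, but takes the noise to be known [1] or absent [7], or the demand to be generalized linear [11]. Context-dependent noise appears in the pricing and inventory model of [10]. Heavy tails have been studied for finitely many arms [3] and for bilateral trade with full feedback [20].

**Table 1.** Regret bounds up to logarithmic factors.

| Model | Noise | Contexts | Regret |
|---|---|---|---|
| Linear | fixed, bounded, Lipschitz | adaptive | $(dT)^{2/3}$ [17] |
| Linear | fixed, bounded, Lipschitz | i.i.d. | $d^{1/3}T^{2/3}$ [8] |
| Linear | fixed, bounded | i.i.d., well conditioned | $\mathrm{poly}(d)\,T^{2/3}$ [19] |
| Linear | changing, heavy-tailed | adaptive | Theorem 2 (tight) |
| $\beta$-Hölder | fixed, bounded, Lipschitz | adaptive | $T^{\frac{d+2\beta}{d+3\beta}}$ [17] |
| $\beta$-Hölder | context-dependent, heavy-tailed | adaptive | Theorem 3 (tight) |

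Our proof borrows several ideas. Trading regret against information is due to Russo and Van Roy [15, 16]. Bubeck, Dekel, Koren and Peres [4] combined it with minimax duality and one-dimensional convexity. Min and Russo [13] applied it to targets that change over time. Ironed revenue curves come from [14, 5], variation budgets from [2], and the sharing of noise information across contexts from [17].

### 1.2 Outline and Contributions

- For linear valuations, we prove matching upper and lower bounds in $d,T,S,V$ for every $\tau\in(1,2]$. There are two thresholds. The cost of learning $g$ deteriorates as soon as $\tau<2$, whereas the cost of learning the noise deteriorates only when $\tau<3/2$.
- For Hölder valuations, we prove matching bounds when the noise law varies with some of the context coordinates. Here heavy tails do not affect the cost of learning $g$.

Section 2 gives the model. Section 3 presents the policy and a general bound. Sections 4 and 5 treat the two valuation models. Complete proofs are in the appendices.

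## 2 Preliminaries

### 2.1 Model and Notations

In round $t\le T$, the environment chooses a context $x_t$ and a law $\nu_t$ on $\mathbb R$, possibly using all past contexts, prices and noise values. The seller sees $x_t$ and posts $p_t\in\mathbb R$. The valuation is $y_t=g(x_t)+\xi_t$, where $\xi_t$ is a fresh draw from $\nu_t$. The seller observes $o_t=\mathbf 1\{p_t\le y_t\}$. Her regret is
$$R_T=\sum_{t=1}^T\Big(\sup_p\pi_t(p)-\pi_t(p_t)\Big),\qquad \pi_t(p)=p\,\nu_t\big([p-g(x_t),\infty)\big).$$
As in [17], negative prices are allowed. If valuations are nonnegative, such prices can be replaced by $0$ at no loss.

**Notations.** We put $k=\tau/(\tau-1)\ge2$ and $\kappa=\max\{3,k\}$. For a law $\nu$, let $A_\nu(s)=\nu([s,\infty))^{1/k}$. We compare laws by the Lévy distance between these curves:
$$\mathsf d(\nu,\nu')=\inf\{e>0:\ A_\nu(s+e)\le A_{\nu'}(s)+e\text{ and }A_{\nu'}(s+e)\le A_\nu(s)+e\text{ for all }s\}.$$
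It is at most $\|A_\nu-A_{\nu'}\|_\infty$, and at most the Wasserstein distance $W_\infty(\nu,\nu')$.

### 2.2 Assumptions

**Assumption 1.** The function $g$ belongs to a known class $\mathcal G$ of functions bounded by $1/2$ in absolute value.

Let $\mathsf H(\delta)$ be the logarithm of the least number of such bounded functions needed to approximate all of $\mathcal G$ within $\delta$ in the supremum norm. Thus $\mathsf H(\delta)=0$ for $\delta\ge1/2$.

**Assumption 2.** For a known $\tau\in(1,2]$, we have $\nu_t([s,\infty))\le(2s)^{-\tau}$ for all $s>0$.

The numerical constants only fix the currency unit. After rescaling, any bound on the $\tau$-th moment implies Assumption 2. The noise need not be centered or continuous.

To describe changes of the law, fix a known map from contexts to a finite set of *labels*. Let $t^-$ be the last round before $t$ with the same label as round $t$.

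**Assumption 3** (at most $S$ regimes at precision $\epsilon$). Together with $\nu_t$, the environment can select a reference law $\nu_t^\circ$ that satisfies Assumption 2 and $\mathsf d(\nu_t,\nu_t^\circ)<\epsilon$. Call round $t$ *fresh* if $t^-$ does not exist or $\nu^\circ_t\ne\nu^\circ_{t^-}$. Almost surely, at most $S$ rounds are fresh.

The seller is not told when the reference law changes.

### 2.3 Information Sharing under Heavy Tails and Changing Noise

This subsection is informal. A price that sells with probability $b^k$ is at most $b^{1-k}$, so changing the *level* $b$ by $\epsilon$ changes the revenue by $O(\epsilon)$. Detecting this change takes about $b^{2-k}\epsilon^{-2}$ rounds. The sum over $b=\epsilon,2\epsilon,\dots$ is about $\epsilon^{-\kappa}$, which explains the threshold $k=3$. An error $\delta$ in $g$ matters at level $b$ only if $\delta b^k\ge\epsilon$. So the expensive low levels need only a coarse estimate of $g$.

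**Why direct approaches fail.** Running the heavy-tailed bandit algorithm of [3] on a price grid gives about $T^{k/(k+1)}$, even without contexts. VAPE estimates $g$ by pricing uniformly over the range of the valuations, which is now unbounded. Its confidence intervals also become invalid when the law changes. We instead locate the demand curve through points where it is both steep and nearly optimal. These points are cheap to probe and rarely need to be replaced.

## 3 Algorithmic Approach

We construct a policy for an arbitrary prior on environments. Minimax duality then removes the prior.

### 3.1 Outline of the Algorithm

**Discretization.** Fix a power of two $\epsilon\le1/4$ and let $\eta=8\epsilon$. The *scales* are $\Gamma=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$, and $\Lambda=|\Gamma|$. The *levels* are $\mathcal B=\{0,\epsilon,\dots,1-2\epsilon\}$. The *grid prices* are $\epsilon\mathbb Z$, and the seller uses $\mathcal P=\epsilon\mathbb Z\cap[-\epsilon^{1-k},\epsilon^{1-k}]$.

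In the analysis we replace $\xi_t$ by $\max\{\xi_t,-\epsilon^{1-k}-1\}$ and truncate the reference laws likewise. This changes neither the feedback nor the regret, and it does not increase $\mathsf d$.

For each scale $\sigma$, fix a minimal $\epsilon/\sigma^k$-cover of $\mathcal G$ and round its members down to the grid. Let $g_\sigma$ be a member within $2\epsilon/\sigma^k$ of $g$. The hidden *state* of round $t$ consists of the numbers $G_\sigma=g_\sigma(x_t)$ and the nonincreasing function
$$Q(b)=\max\{s\in\epsilon\mathbb Z:A_{\nu_t^\circ}(s)\ge b+\epsilon\}-3\epsilon,\qquad b\in\mathcal B.$$
Each $Q(b)$ has $O(\epsilon^{-k})$ possible values. Write
$$G=G_1,\qquad u(b)=G+Q(b),\qquad \Pi(b)=b^ku(b),\qquad\Pi^*=\max_b\Pi(b).$$
Thus $u(b)$ and $\Pi(b)$ approximate the price and the revenue at level $b$.

**Ironing.** For $q\in[0,1]$, define
$$\overline\Pi(q)=\min_{|z|\le1}\Big\{(G-z)q+\max_{b\in\mathcal B}b^k(z+Q(b))\Big\}.$$
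This function is concave, $2$-Lipschitz and at most $\Pi^*$. It satisfies $\overline\Pi(b^k)\ge\Pi(b)$. Equality holds if $b$ is *exposed*, meaning that $b$ attains the inner maximum for some $|z|\le1$. The exposed levels and the function $\overline\Pi(q)-Gq$ depend on $Q$ only.

**Blocks and anchors.** Let $N$ be a sufficiently large constant depending on $k$. A *block* is a nonempty set $I=[jw,(j+1)w)\cap\mathcal B$, with $w\in\Gamma$ and an integer $j\ge1$, together with a *flank* $J\subset[0,1]$. The flank is either $[(j-1)w,jw]$ or $[(j+1)w,(j+2)w]$. For each block:

- $v_I$ is the exposed level of $I$ closest to $J$, or $jw$ if there is none;
- $\ell_I$ is the affine function with $\ell_I(b^k)=\overline\Pi(b^k)$ at both endpoints $b$ of $J$;
- $\eta_I$ is $2\eta\,(4N/(jw))^k$, rounded up to the grid.

Given scales $\gamma$ and $h$, a *candidate* is a level $b\ge7\gamma$ with $jw-2N\gamma\le b\le\max I$. It is *valid* if
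$$Q(b-6\gamma)-Q(b)\le h+2\eta_I\qquad\text{and}\qquad \ell_I(b^k)-\Pi(b)\le N^2\gamma .$$
Validity depends on $Q$ only. For each label and each triple $(I,\gamma,h)$ that has candidates, the seller stores one candidate, called the *anchor*. Its initial value is arbitrary.

**Features.** The seller seeks information about two kinds of functions of the state. Each feature $X$ has a weight $W_X$.

- For $\sigma\in\Gamma$, the feature $X_\sigma=\big((G_{\sigma'})_{\sigma'\le\sigma},(Q(b))_{b\le\sigma}\big)$ has weight $\sigma^{2-k}$. Note that $X_1$ is the whole state.
- For each block, the feature $Z_I$ has weight $(w/\epsilon)(jw)^{2-k}$. It lists $v_I$, $Q(v_I)$, the values $Q(v_I-s)$ for scales $s\le v_I$, and $Q(\tilde b-3\gamma)$ for the current anchor $\tilde b$ of each triple $(I,\gamma,h)$.

**Choice of the price.** From each context, the seller records only its label and the values of all members of the covers. Let $\mathcal H_t$ consist of these records up to round $t$ and of $o_1,\dots,o_{t-1}$. Conditionally on $\mathcal H_t$, define
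$$A_X(p)=\mathbb P(y_t\ge p\mid X)^{1/k},\qquad \bar A(p)=\mathbb P(y_t\ge p)^{1/k},\qquad \mathcal I_X(p)=\mathbb E\big(A_X(p)^{k/2}-\bar A(p)^{k/2}\big)^2,$$
$$r=\mathbb E\,\Pi^*+3k\eta,\qquad \mathrm{reg}(p)=r-p\bar A(p)^k .$$

> **Algorithm 1.** In each round:
> 1. Consider each anchor of the current label. Replace it by the candidate most likely to be valid, if this raises the posterior probability of validity by at least $1/20$.
> 2. If some $p\in\mathcal P$ and some feature $X$ satisfy $W_X\mathcal I_X(p)>\epsilon\,\mathrm{reg}(p)$, post $p$.
> 3. Otherwise, post a nonnegative maximizer $\hat p$ of $p\bar A(p)^k$ over $\mathcal P$.

Ties are broken by fixed rules.

### 3.2 A General Bound on the Regret

**Theorem 1.** Let $\epsilon\le1/4$ be a power of two and $L=\log(T/\epsilon)$. There is a randomized policy such that, in every environment satisfying Assumptions 1–3,
$$\mathbb E R_T\le C_\tau L^7\Big(\epsilon T+\epsilon^{-2/\tau}\sup_{\epsilon\le\delta\le1}\delta^{2/\tau-1}\mathsf H(\delta)+S\epsilon^{1-\kappa}\Big).$$

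*Sketch of proof (see Appendix A).* If step 2 finds no price, the greedy price is nearly optimal. Indeed, by concavity, a much better level would force a large revenue at one of $O(\Lambda)$ levels $v_I$. The anchors then locate the corresponding price well enough to make it informative about $Z_I$. The regret of step 2 is paid for by entropy. The heavily weighted features $Z_I$ do not involve $g$, have short descriptions, and change $\tilde O(S)$ times. ∎

## 4 Linear Valuation Functions

Let $g(x)=x^\top\theta$, where $\|x_t\|\le1$ and $\|\theta\|_*\le1/2$ for a norm on $\mathbb R^d$ and its dual.

**Assumption 4.** Almost surely, after deleting at most $S-1$ terms, the sum $\sum_{t\ge2}\mathsf d(\nu_t,\nu_{t-1})$ is at most $V$.

**Theorem 2.** Let $T\ge2$, $1\le d,S\le T$ and $0\le V\le T$, and put
$$\Phi=d^{\frac{\tau}{2+\tau}}T^{\frac{2}{2+\tau}}+S^{\frac1\kappa}T^{1-\frac1\kappa}+V^{\frac1{\kappa+1}}T^{\frac{\kappa}{\kappa+1}}.$$
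Under Assumptions 2 and 4, for every norm, some policy has $\mathbb ER_T\le C_\tau\Phi\log^8T$.

Conversely, for the $\ell_1$ norm, every policy has $\mathbb ER_T\ge c_\tau\Phi$ in some such environment. The same holds for the Euclidean norm if $\tau=2$ and $d\le\sqrt T$. The last two terms of $\Phi$ are necessary for every norm, even with nonnegative valuations.

*Sketch of proof (see Appendix B).* There are at most $S+V/\epsilon$ regimes at precision $\epsilon$, so Theorem 1 applies. The lower bounds join independent hard problems, one for each coordinate or time interval. ∎

For fixed $d$ and a fixed law, the minimax exponent is $\max\{2/3,1/\tau\}$. The horizon rate of [17] therefore extends to noise of infinite variance, and a moment of order $3/2$ is the exact threshold. With finite variance, the rate is
$$\sqrt{dT}+S^{1/3}T^{2/3}+V^{1/4}T^{3/4}.$$
The setting of [17] is contained in the case $\tau=2$, $S=1$, $V=0$. Their bound $(dT)^{2/3}$ remains attainable in expectation, up to logarithms, with $\tau=3/2$ and $d^2$ unannounced changes of the law.

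## 5 Non-Parametric Valuation Functions

Let $x_t\in[0,1]^d$, let $0\le m\le d$, and let $x^{1:m}$ denote the first $m$ coordinates of $x$.

**Assumption 5.** For some $\alpha,\beta\in(0,1]$ and $L_g,L_\nu>0$, we have $|g|\le1/2$ and $|g(x)-g(x')|\le L_g\|x-x'\|_2^\beta$. Moreover, $\mathsf d(\nu_s,\nu_t)\le L_\nu\|x_s^{1:m}-x_t^{1:m}\|_2^\alpha$ for all $s,t$.

**Theorem 3.** Under Assumptions 2 and 5, the minimax expected regret is
$$T^{\frac{d+\beta}{d+2\beta}}+T^{1-\frac{\alpha}{m+\kappa\alpha}},$$
up to a factor $\log^8T$ and constants independent of $T$.

*Sketch of proof (see Appendix B).* Use small cubes in the first $m$ coordinates as labels. The supremum in Theorem 1 is dominated by $\delta=\epsilon$, so $\tau$ cancels from that term. ∎

When $\tau\ge3/2$, $m=d$ and $\alpha=\beta$, the rate is $T^{(d+2\beta)/(d+3\beta)}$. The bound of [17] is therefore the right one when the whole noise law moves with the whole context. For $\alpha=\beta$ and every $m<d$, the exponent is strictly smaller.

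## 6 Conclusions

We determined the minimax regret of contextual pricing when the noise is heavy-tailed and changes with time or context. Unlike VAPE, our policy is not efficient, since it solves a very large finite game. Its guarantee is in expectation rather than with high probability, and it uses the parameters of the model class, including $\tau$, $S$ and $V$.

For $\tau<2$, the lower bound on the first term of $\Phi$ uses buyers who purchase at no nonnegative price. We do not know the optimal dependence on $d$ in this range when valuations are nonnegative, or when the norm is Euclidean.

## A Proof of Theorem 1

We use four lemmas. Lemma 2 is proved in Appendix C and the others in Appendix D. In this appendix, $\lesssim$ hides constants depending only on $\tau$.

**Lemma 1.** The true curve $A(p)=A_{\nu_t}(p-g(x_t))$ satisfies, for all real $p$ and all levels $b$,
$$pA(p)^{k-1}\le1,\qquad p\le u(b)\Rightarrow A(p)\ge b,\qquad p\ge u(b)+\eta\Rightarrow A(p)\le b+\eta. \tag{1}$$
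In particular, $u(b)b^{k-1}\le1$ and $0\le\Pi^*\le1$. For $x\in[0,1]$, let $b(x)$ be the largest level strictly below $x-\eta$, or $0$ if there is none. If a curve $A$ satisfies (1), $p\ge0$ and $x\le A(p)$, then
$$0\le x-b(x)\le2\eta,\qquad px^k\le\Pi(b(x))+3k\eta. \tag{2}$$

**Lemma 2.** Whenever Algorithm 1 reaches step 3, $\mathrm{reg}(\hat p)\lesssim\Lambda^4\epsilon$.

**Lemma 3.** For each $(I,\gamma,h)$, the expected number of anchor replacements, summed over labels, is at most $20S$.

**Lemma 4.** Let $Y_1,\dots,Y_T$ take values in a finite set $\mathcal Y$. Let $n$ be the expected number of rounds in which $t^-$ does not exist or $Y_t\ne Y_{t^-}$. Then the conditional mutual informations satisfy
$$\sum_t\mathbb I(Y_t;o_t\mid\mathcal H_t)\le1+n\log\big((T+1)|\mathcal Y|\big).$$
This remains true if one fixed finite-valued random variable is added to every $\mathcal H_t$.

Fix a finitely supported prior on environments and run Algorithm 1. By (2), $\sup_p\pi_t(p)\le\Pi^*+3k\eta$. So the conditional expected regret of round $t$ is at most $\mathrm{reg}(p_t)$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so $\mathbb E\,\mathcal I_X(p_t)\le\mathbb I(X;o_t\mid\mathcal H_t)$, where $X$ denotes the value of the feature in round $t$. Lemma 2 now gives
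$$\mathbb ER_T\lesssim\Lambda^4\epsilon T+\frac1\epsilon\sum_XW_X\sum_t\mathbb I(X;o_t\mid\mathcal H_t).$$

Consider $X_\sigma$. Its first component is determined by $\mathcal H_t$ and the fixed variable $(g_{\sigma'})_{\sigma'\le\sigma}$, whose entropy is at most $\Lambda\mathsf H(\epsilon/\sigma^k)$. Its second component changes only in fresh rounds. The chain rule and Lemma 4 give
$$\sum_t\mathbb I(X_\sigma;o_t\mid\mathcal H_t)\lesssim\Lambda\mathsf H(\epsilon/\sigma^k)+SL\sigma/\epsilon .$$
With $\delta=\epsilon/\sigma^k$, the weight is $\sigma^{2-k}=(\delta/\epsilon)^{2/\tau-1}$. Also $\sigma^{3-k}/\epsilon\le\epsilon^{2-\kappa}$. Hence these $\Lambda$ features contribute no more than the claimed bound.

Each $Z_I$ has $\exp(O(\Lambda^3))$ possible values. By Lemma 3, it changes $O(S\Lambda^2)$ times in expectation. Its total information is therefore $\lesssim SL^5$. The weights of these features sum to at most
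$$2\sum_{w\in\Gamma}\ \sum_{1\le j\le1/w}\frac w\epsilon(jw)^{2-\kappa}\lesssim\Lambda^2\epsilon^{2-\kappa}.$$
So the bound of Theorem 1 holds on average under the prior.

Finally, only finitely many deterministic policies map recorded histories to $\mathcal P$. Each environment defines a vector of expected regrets indexed by these policies, and the vectors form a bounded set. We have shown that every convex combination of them has a coordinate below the claimed bound. Apply the minimax theorem to their closed convex hull and the simplex of policies. This gives one randomized policy that satisfies the bound in every environment. ∎

## B Proofs of Theorems 2 and 3

**Upper bounds.** For Theorem 2, use a single label. Keep the reference law until its distance from $\nu_t$ is at least $\epsilon$, and then reset it to $\nu_t$. Each reset uses up a deleted term or drift at least $\epsilon$, so there are at most $S+V/\epsilon$ regimes. Also $\mathsf H(\delta)\le d\log(1+1/\delta)$. Theorem 1 gives
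$$\mathbb ER_T\lesssim L^8\big(\epsilon T+d\epsilon^{-2/\tau}+S\epsilon^{1-\kappa}+V\epsilon^{-\kappa}\big).$$
Take for $\epsilon$ the largest power of two not exceeding $\min\{\Phi/T,1/4\}$. Then $\epsilon\asymp\Phi/T$, and each term in parentheses is $O(\Phi)$.

For Theorem 3, label a context by the cube of side $c\epsilon^{1/\alpha}$ containing $x^{1:m}$, with $c$ small. The reference law of a cube is the law at its first visit. This gives $O(\epsilon^{-m/\alpha})$ regimes. Piecewise constant approximation gives $\mathsf H(\delta)=O(\delta^{-d/\beta}\log(2/\delta))$. Since $2/\tau-1<d/\beta$,
$$\mathbb ER_T=O\big(L^8(\epsilon T+\epsilon^{-1-d/\beta}+\epsilon^{1-\kappa-m/\alpha})\big).$$
Take $\epsilon\asymp\max\{T^{-\beta/(d+2\beta)},T^{-\alpha/(m+\kappa\alpha)}\}$.

**Lower bounds.** We use two hard problems with $n$ rounds and one context. Both are constructed in Appendix D, and all their laws satisfy Assumption 2.

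**Lemma 5.** There is a finite family of laws on $[0,\infty)$, of $\mathsf d$-diameter at most $n^{-1/\kappa}$, with the following property. If $g=0$ and the law is drawn uniformly from the family, every policy has expected regret at least $cn^{1-1/\kappa}$.

**Lemma 6.** There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $0<q\le1$ and $0<\delta\le c_0\min\{1,(nq^{1+2/\tau})^{-1/2}\}$. For a suitable known noise law and $g=\pm\delta$ with a uniform sign, every policy has expected regret at least $cn\delta q$.

Split time into $M$ groups of $n$ rounds, with $T/2\le Mn\le T$, and draw an independent hard problem for each group. Leftover rounds continue the last group. A policy for one group can simulate the other groups, so the lower bounds add.

For Theorem 2:

- *First term.* Take $M=d$ and use the context $e_i$ in group $i$, with $\theta_i=\pm\delta$. For the $\ell_1$ norm, apply Lemma 6 with $\delta=c_0$ and $q=n^{-\tau/(2+\tau)}$. For the Euclidean statement, take $q=1$ and $\delta=c_0n^{-1/2}$. Then $\|\theta\|_2\le c_0$, because $n=\lfloor T/d\rfloor\ge d$.
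- *Second term.* Apply Lemma 5 with $M=S$.
- *Third term.* Apply Lemma 5 with $n=\lceil(T/V)^{\kappa/(\kappa+1)}\rceil$. The drift is at most $Tn^{-1-1/\kappa}\le V$. If $V=0$ or $n>T$, the second term already dominates.

For Theorem 3:

- *First term.* Take $M\asymp T^{d/(d+2\beta)}$ contexts at mutual distances of order at least $M^{-1/d}$. Apply Lemma 6 with $q=1$ and $\delta=c'n^{-1/2}\asymp c'M^{-\beta/d}$. For small $c'$, every sign pattern is Hölder on these points. It extends to an admissible $g$ by McShane's extension followed by truncation.
- *Second term.* Take $M=\lceil c'T^{m/(m+\kappa\alpha)}\rceil$ contexts whose first $m$ coordinates are at mutual distances of order at least $M^{-1/m}$, or one context if $m=0$. Apply Lemma 5. For small $c'$, the diameter $n^{-1/\kappa}$ is compatible with Assumption 5. ∎

## C Proof of Lemma 2

All probabilities are conditional on $\mathcal H_t$. Write $A=A_{X_1}$. By averaging $k$-th powers, $A$ satisfies (1), and every $A_X$, as well as $\bar A$, satisfies the first inequality of (1). Since step 3 was reached,
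$$W_X\mathcal I_X(p)\le\epsilon\,\mathrm{reg}(p)\qquad\text{for all }p\in\mathcal P\text{ and all features }X. \tag{3}$$
Put
$$a=\bar A(\hat p),\qquad\hat r=\hat pa^k,\qquad\rho=r-\hat r,\qquad\lambda=2^{-k}/k,\qquad\Delta_0=\lambda\rho/4 .$$
Suppose for a contradiction that $\rho\ge C_0\Lambda^4\epsilon$.

The constants are chosen in the following order. Constants written $c_k$ depend only on $k$ and may change from line to line. The constant $N$ is large compared with them. The symbol $\lesssim$ hides constants depending on $k$ and $N$. Finally, $C_0$ is large compared with all of these. Call a number *large* if it is at least $\rho/N^2$. Any quantity $\lesssim\epsilon$ below is then less than a thousandth of any large number. This applies in particular to $\eta_I(\max I)^k$.

Let $\mathrm{cost}(p,b)=r-pb^k$. For $0\le b'\le b$,
$$b^{k-1}(b-b')\le b^k-b'^k\le kb^{k-1}(b-b'). \tag{4}$$
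For a grid price $p$ and a level $b$ with $pb^{k-1}\le1$, this gives
$$\mathrm{cost}(p',b')\le\mathrm{cost}(p,b)+k(b-b')\qquad\text{if }p'\ge p\text{ and }0\le b'\le b, \tag{5}$$
$$b-\bar A(p)\ge x/k\qquad\text{if }pb^k\ge\hat r+x\text{ with }x>0. \tag{6}$$
For (6), note that $0<p\le\epsilon^{1-k}$, so $p\bar A(p)^k\le\hat r$.

### C.1 Concentration at a fixed point

**Lemma 7.** Let $X$ be a feature, let $\gamma\le b\le1$ with $\gamma$ large, and let $p$ be a grid price with $\mathrm{cost}(p,b)\le N^3\gamma$. Put $B=4N^3\epsilon/(W_Xb^{k-2}\gamma)$.

- If $\bar A(p)\le b-\gamma$, then $\mathbb P(A_X(p)\ge b)\le B$.
- If $\bar A(p)\ge b+\gamma$, then $\mathbb P(A_X(p)\le b)\le B$.

*Proof.* If $pb^{k-1}>1$, then $A_X(p)<b$ and $\bar A(p)<b$, and there is nothing to prove. Otherwise, the cost bound and $r\ge0$ give $|p|b^{k-1}\le N^3$. Since $b\ge N^3\epsilon$, we have $p\in\mathcal P$.

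Let $x=|\bar A(p)^{k/2}-b^{k/2}|$. Then $x\ge b^{k/2-1}\gamma$, and so
$$\mathrm{reg}(p)\le N^3\gamma+|p|(2b^{k/2}x+x^2)\le\frac{4N^3x^2}{b^{k-2}\gamma}.$$
On either event, $|A_X(p)^{k/2}-\bar A(p)^{k/2}|\ge x$. Apply (3) and Markov's inequality. ∎

**Lemma 8.** Let $b$ be a level, and write $\eta_b=2\eta/b^k$ when $b>0$. In (a) and (b), let $\gamma\le b$ be large and let $p$ be a grid price with $\mathrm{cost}(p,b)\le3N^2\gamma$.

(a) If $\bar A(p)\le b-\gamma$, then $\mathbb P(u(b)\ge p+\eta_b)\lesssim\epsilon/\gamma$.

(b) If $\bar A(p)\ge b+2\gamma$, then $\mathbb P(u(b)\le p-\eta_b)\lesssim\epsilon/\gamma$.

(c) If $\Delta\ge\Delta_0$, then $\mathbb P(\Pi(b)\ge\hat r+\Delta)\lesssim\epsilon/\Delta$.

*Proof.* Let $X=X_\sigma$, where $b\le\sigma<2b$. Since $|G-G_\sigma|\le4\epsilon/\sigma^k$, the values of $u(b)$ in two states with the same $X$ differ by at most $\eta/b^k$. By (1), the event in (a) therefore implies $A_X(p)\ge b$. Likewise, the event in (b) implies $A_X(p)\le b+\eta\le b+\gamma$. Apply Lemma 7 at $b$ and at $b+\gamma$, respectively. Passing from $b$ to $b+\gamma$ does not increase the cost if $p\ge0$, and multiplies it by at most $2^k$ if $p<0$.

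For (c), we may assume that the event is nonempty. Let $p$ be the smallest grid price with $pb^k\ge\hat r+\Delta/2$. The event implies $u(b)\ge p+\eta_b$, so $pb^{k-1}\le1$. By (6), $\bar A(p)\le b-\Delta/(2k)$. Since $\mathrm{cost}(p,b)\le\rho$, part (a) applies with $\gamma=\Delta/(2k)$. ∎

**Lemma 9.** We have $\mathbb E\,\overline\Pi(a^k)\ge\hat r-\Delta_0/2$. Moreover, with probability at least $0.98$,
$$r-301\rho\le\overline\Pi(a^k)\le\Pi^*\le r+300\rho. \tag{7}$$

*Proof.* Let $Y=\hat pA(\hat p)^k\le1$, which has mean $\hat r$. By (2) and the Lipschitz property,
$$\overline\Pi(a^k)\ge Y-e,\qquad\text{where } e=2|A(\hat p)^k-a^k|+7k\eta .$$
Inequality (3) for $X_1$ gives $\mathbb Ee\le4\sqrt{\epsilon\rho}+7k\eta\le\Delta_0/2$. This proves the first claim.

Let $\Delta\ge\Delta_0$. The event $Y\ge\hat r+2\Delta$, if nonempty, says that $A(\hat p)\ge x$ for the deterministic $x$ with $\hat px^k=\hat r+2\Delta$. By (2), it implies $\Pi(b(x))\ge\hat r+\Delta$. Integrating Lemma 8(c) gives
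$$\mathbb E|Y-\hat r|=2\,\mathbb E(Y-\hat r)_+\le4\Delta_0+O(\Lambda\epsilon)\le\rho .$$
Also, $\Pi^*+3k\eta-Y$ is nonnegative and has mean $\rho$. By Markov's inequality, with probability at least $0.98$, this variable, $e$ and $|Y-\hat r|$ are all at most $150\rho$. This gives (7). ∎

### C.2 Anchors locate the curve

Fix a block whose flank $J$ lies between $a$ and $I$. For $0<b<1$, let $\bar u(b)=\max\{p\in\epsilon\mathbb Z:\bar A(p)\ge b\}$. A *step* at scale $\gamma$ is a level $b\ge10\gamma$ with
$$jw-N\gamma\le b\le\max I\qquad\text{and}\qquad\mathrm{cost}(\bar u(b),b)\le N\gamma.$$
Its *width* is $\bar u(b-9\gamma)-\bar u(b)$. Let $\omega_\gamma$ be the least width of a step at scale $\gamma$, or $\infty$ if there is none. Put $h_\gamma=\min\{2,\,2\omega_\gamma+7\eta_I\}$.

**Lemma 10.** For every scale $\gamma$ there is an interval $K_\gamma$, determined by $Z_I$ and of length at most $h_\gamma$, such that $\mathbb P(G\notin K_\gamma)\lesssim\epsilon/\gamma$.

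*Proof.* If $h_\gamma=2$, take $[-1,1]$. Otherwise, let $b$ be a step of width $\omega=\omega_\gamma$, let $p=\bar u(b)$, and let $h$ be the smallest scale that is at least $\omega+\epsilon$. Since $pb^k\le\hat r$, we have $\rho\le N\gamma$, so $\gamma$ is large. Every level $b''$ to which we apply Lemma 8 is at least $\max\{\gamma,jw-3N\gamma\}\ge jw/(4N)$. Hence $\eta_{b''}\le\eta_I$.

*Some candidate is likely to be valid.* Put $b'=b-2\gamma$. We have $\bar A(p)\ge b'+2\gamma$ and $\bar A(p+\omega+\epsilon)<b'-7\gamma$. By (5), Lemma 8 and Lemma 9, there is an event $\mathcal E$ of probability at least $0.97$ on which (7) holds and
$$u(b')>p-\eta_I,\qquad u(b'-6\gamma)<p+\omega+\epsilon+\eta_I .$$
On $\mathcal E$, the candidate $b'$ meets the first validity condition, and $\Pi(b')\ge r-2N\gamma$.

By the Lipschitz property, on $\mathcal E$ we have $\overline\Pi(x^k)\ge r-c_kN\gamma$ at the level $x\in I$ nearest to $b'$. By (7), the same holds at $x=a$. Concavity extends it to all $x\in J$. Since $\overline\Pi\le\Pi^*$, we get $|\ell_I(x^k)-r|\le c_kN\gamma$ at both endpoints of $J$.

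By (4), the image of $[jw,(j+1)w]$ under $x\mapsto x^k$ is at most $k2^{k-1}$ times as long as that of $J$. Moreover, $\ell_I$ is affine and $2$-Lipschitz. Hence, on $\mathcal E$,
$$|\ell_I(x^k)-r|\le c_kN\gamma\qquad\text{for every candidate }x. \tag{8}$$
Thus $b'$ is valid on $\mathcal E$.

*The stored anchor is concentrated.* By step 1 of the algorithm, the anchor $\tilde b$ of $(I,\gamma,h)$ is valid with probability at least $0.92$. With (8), this gives $\Pi(\tilde b)\ge r-2N^2\gamma$ with probability at least $0.89$. Let $\mu$ be a median of $u(\tilde b)$, chosen among its values. Then $\mathrm{cost}(\mu,\tilde b)\le2N^2\gamma$. By (5), Lemma 8 applies at all grid prices at least $\mu-\eta_I$ and all levels in $[\tilde b-6\gamma,\tilde b]$.

Since $\mathbb P(u(\tilde b)\ge\mu)\ge1/2$, part (a) forces $\bar A(\mu-\eta_I)>\tilde b-\gamma$. Part (b) then gives
$$\mathbb P\big(u(\tilde b-3\gamma)\le\mu-2\eta_I\big)\lesssim\epsilon/\gamma .$$
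With probability at least $0.4$, the anchor is valid and $u(\tilde b)\le\mu$, so that $u(\tilde b-6\gamma)\le\mu+h+2\eta_I$. Part (b) forces $\bar A(\mu+h+3\eta_I)<\tilde b-4\gamma$. Part (a) then gives
$$\mathbb P\big(u(\tilde b-3\gamma)\ge\mu+h+4\eta_I\big)\lesssim\epsilon/\gamma .$$
Take $K_\gamma=[\mu-2\eta_I,\ \mu+h+4\eta_I]-Q(\tilde b-3\gamma)$. Its length is $h+6\eta_I\le2\omega+7\eta_I$. ∎

### C.3 A block cannot hide much revenue

**Lemma 11.** If $J$ lies between $a$ and $I$, and $\Delta_0\le\Delta\le1$, then
$$\mathbb P(\Pi(v_I)\ge\hat r+\Delta)\lesssim\Lambda^2\epsilon/\Delta.$$

*Proof.* Write $Z=Z_I$. In this proof, $\gamma$ ranges over the scales that are at least $\Delta/N$, all of which are large. Call a state *typical* if the following hold for every such $\gamma$.

- **(T1)** $G\in K_\gamma$.
- **(T2)** $\mathbb P(G\notin K_\gamma\mid Z)\le\Delta/(N^2\Lambda\gamma)$.
- **(T3)** For every $b\in(I-\gamma)\cup(I-3\gamma)$ with $b\ge\gamma$, and every grid price $p$ with $\mathrm{cost}(p,b)\le N\gamma$,
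$$\bar A(p)\le b-\gamma\Rightarrow A_Z(p)<b,\qquad\bar A(p)\ge b+\gamma\Rightarrow A_Z(p)>b.$$

By Lemma 10 and Markov's inequality, (T1) or (T2) fails with probability $\lesssim\Lambda^2\epsilon/\Delta$.

For (T3), fix $(b,\gamma)$. By monotonicity, it suffices to check the first implication at the smallest price satisfying its hypotheses, and the second at the largest. Since $b\ge jw/4$, Lemma 7 bounds each failure probability by $O(\epsilon^2/(w\gamma))$. There are at most $2w/\epsilon$ levels $b$ for each $\gamma$. So (T3) fails with probability $\lesssim\epsilon/\Delta$.

It remains to show that no typical state of positive probability has $\Pi(v_I)\ge\hat r+\Delta$. Suppose that one does. Let $z$, $v$ and $U$ be its values of $Z$, $v_I$ and $u(v_I)$. Write $\mathbb P_z$, $\mathbb E_z$ and $A_z$ for conditioning on $Z=z$. As $z$ determines $Q(v)$, (T1) and (T2) give
$$\mathbb P_z\big(|u(v)-U|>h_\gamma\big)\le\frac{\Delta}{N^2\Lambda\gamma}\le\frac1N . \tag{9}$$
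Define the nondecreasing *deficit* $F(p)=v-\bar A(p)$, and put
$$F_0=F(U),\qquad h=\max\Big\{15\eta_I,\ \min_\gamma h_\gamma\Big\}.$$
By (6), $F_0\ge\Delta/k$. Also $\mathrm{cost}(U,v)\le\rho\le c_k\Delta$.

**Claim.** Let $x\ge\Delta/(2k)$, and let $p\le p'$ be grid prices with $p\le U$. Suppose that $F(p)\le x$, $F(p')\ge2x$ and $\mathrm{cost}(p,v)\le\sqrt N\,x$. Then the scale $\gamma\in(x/200,x/100]$ satisfies $h_\gamma\le(p'-p)/4+7\eta_I$.

To see this, let $b_0$ be the largest level not exceeding $v-x$, and let $b_i=b_0-9i\gamma$. Then $b_8\ge v-2x+\gamma\ge\gamma$, so
$$p\le\bar u(b_0)\le\dots\le\bar u(b_8)<p'.$$
By (5), $\mathrm{cost}(\bar u(b_i),b_i)\le(\sqrt N+2k)x\le N\gamma$. Hence $b_0,\dots,b_7$ are steps, and one of them has width at most $(p'-p)/8$. This proves the claim.

*Step 1: $hv^k\le c_kF_0$.* The term $15\eta_Iv^k$ is negligible. If $F_0\ge v/4$, use $h_\gamma\le2$. Otherwise, let $p'$ be the smallest grid price that is at least $Uv^k/(v-2F_0)^k$. A positive grid price outside $\mathcal P$ earns at most $\epsilon$ by (1), so
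$$p'\bar A(p')^k\le\max\{\hat r,\epsilon\}\le Uv^k.$$
Thus $F(p')\ge2F_0$. By (4) and $Uv^{k-1}\le1$, we have $(p'-U)v^k\le\epsilon+k2^{k+1}F_0$. Apply the claim to $U\le p'$ with $x=F_0$.

*Step 2: the test price.* Put $p=U-h$ and $F_1=F(p)$. We show that
$$F_1\ge\Delta/(2k),\qquad\mathrm{cost}(p,v)\le c_kF_1. \tag{10}$$
If $hv^k\le\Delta/2$, then $pv^k\ge\hat r+\Delta/2$, and (6) gives (10).

Otherwise, $h=\min_\gamma h_\gamma>15\eta_I$. By Step 1, $\mathrm{cost}(p,v)\le c_kF_0$. If $F_1\le F_0/2$, the claim for $p\le U$ and $x=F_0/2$ would give $h\le h/4+7\eta_I$, which is false. So $F_1>F_0/2$, and (10) follows.

Now apply (T3) with the scale $\gamma\in(F_1/4,F_1/2]$ and $b=v-\gamma$. The cost condition holds by (5) and (10). We obtain
$$A_z(p)<v-F_1/4. \tag{11}$$

*Step 3: large drops at the test price are rare.* Let $s$ be a scale with $8kF_1\le s\le v$. The number $\delta=Q(v-s)-Q(v)\ge0$ is determined by $z$. Put $p'=U+h+\delta+\eta$.

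By (9) and (1), with $\mathbb P_z$-probability at least $0.99$ we have both $A(p)\ge v$ and $A(p')\le v-s+\eta$. In every state, $A(p)\ge A(p')$. Using (11) and (4),
$$kv^{k-1}\big(v-A_z(p')\big)\ge A_z(p)^k-A_z(p')^k\ge0.99\,v^{k-1}(s-\eta)\ge0.9\,v^{k-1}s .$$
Let $x$ be the scale in $(s/(8k),s/(4k)]$. Then $x>F_1$ and $A_z(p')\le v-3x$. The second implication of (T3), at scale $x$ and level $v-3x$, shows that $F(p')>2x$.

The claim therefore gives a scale $\gamma>s/(1600k)$ with
$$h_\gamma\le(2h+\delta+\eta)/4+7\eta_I\le h+\delta.$$
If $A(p)<v-s$, then $u(v-s)<p$, that is, $u(v)<U-h-\delta$. By (9),
$$\mathbb P_z\big(A(p)<v-s\big)\le\frac{1600k\Delta}{N^2\Lambda s}.$$

*Step 4: contradiction.* Let $s_0<16kF_1$ be the smallest power of two that is at least $8kF_1$. Summing over the scales $s\in[s_0,v]$, and using (9) and (10),
$$\mathbb E_z(v-A(p))_+\le s_0\,\mathbb P_z(A(p)<v)+\sum_ss\,\mathbb P_z(A(p)<v-s)\le\frac{16kF_1}N+\frac{1600k\Delta}{N^2}\le\frac{F_1}4 .$$
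By Jensen's inequality, $A_z(p)\ge\mathbb E_zA(p)\ge v-F_1/4$. This contradicts (11). ∎

### C.4 End of the proof

Call a block *active* if its flank lies between $a$ and $I$, and either $j=1$ or $\operatorname{dist}(a,I)\le4w$. There are $O(\Lambda)$ active blocks. Let $\Pi'$ be the maximum of $\Pi$ over the level $0$, the levels within $2\epsilon$ of $a$, and the levels $v_I$ of the active blocks. We claim that
$$\Pi'\ge\lambda\Pi^*+(1-\lambda)\overline\Pi(a^k). \tag{12}$$

Let $b^*$ maximize $\Pi$. It is exposed. If $b^*=0$ or $|b^*-a|\le2\epsilon$, then $\Pi'=\Pi^*$ and (12) holds. Otherwise, let $w$ be the largest scale not exceeding $\min\{b^*,|b^*-a|/2\}$. The block of width $w$ containing $b^*$, with its flank facing $a$, is active. Its level $v=v_I$ is exposed and lies between $a$ and $b^*$. Moreover, $v\ge b^*/2$ and $|v-a|\ge|b^*-a|/2$. By (4),
$$|v^k-a^k|\ge\lambda\,|(b^*)^k-a^k|.$$
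Since $\Pi(v)=\overline\Pi(v^k)$, concavity gives (12).

Taking expectations in (12) and using Lemma 9,
$$\mathbb E\,\Pi'\ge\hat r+\lambda(\rho-3k\eta)-\Delta_0/2\ge\hat r+3\Delta_0 .$$
On the other hand, Lemmas 8(c) and 11 give $\mathbb P(\Pi'\ge\hat r+\Delta)\lesssim\Lambda^3\epsilon/\Delta$ for $\Delta\ge\Delta_0$. Since $\Pi'\le1$, integration gives
$$\mathbb E\,\Pi'\le\hat r+\Delta_0+O(\Lambda^4\epsilon).$$
Hence $\rho\lesssim\Lambda^4\epsilon$, with a constant independent of $C_0$. This is a contradiction for large $C_0$. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

The first inequality of (1) is trivial for $p\le1$. For $p>1$, we have $p-g(x_t)\ge p/2$, so $A(p)^k\le p^{-\tau}$. This is the same inequality, since $k/\tau=k-1$.

Let $s=Q(b)+3\epsilon$, so that $A_{\nu_t^\circ}(s)\ge b+\epsilon>A_{\nu_t^\circ}(s+\epsilon)$. If $p\le u(b)$, then $p-g(x_t)\le s-\epsilon$. If $p\ge u(b)+\eta$, then $p-g(x_t)\ge s+2\epsilon$. Both implications of (1) now follow from $\mathsf d(\nu_t,\nu_t^\circ)<\epsilon$.

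The first part of (2) is immediate. If $x\le\eta$, then $px^k\le x\le\eta$ and $\Pi(0)=0$. Otherwise, $b=b(x)$ satisfies $A(p)>b+\eta$, so $p<u(b)+\eta$. Since $px^{k-1}\le1$,
$$px^k\le pb^k+k(x-b)\le\Pi(b)+\eta+2k\eta. \qquad∎$$

### D.2 Proof of Lemma 3

Let $V_t^-$ and $V_t$ indicate whether the anchor is valid in round $t$, before and after step 1. Conditionally on $\mathcal H_t$, the difference $V_t-V_t^-$ has mean at least $1/20$ when a replacement occurs, and it is zero otherwise.

If round $t$ is not fresh, then $V_t^-=V_{t^-}$, because validity depends only on $Q$. The sum of the differences therefore telescopes within each regime of each label, and it is at most $S$. ∎

### D.3 Proof of Lemma 4

For each label $i$, let $M_t^i$ be the last value of $Y$ with that label before round $t$, or a blank symbol. Let $\Psi_t=\sum_i\mathrm{Ent}(M_t^i\mid\mathcal H_t)$, where $\mathrm{Ent}$ is the Shannon entropy. Then $\Psi_1=0$. The current label is determined by $\mathcal H_t$, so
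$$\sum_i\mathrm{Ent}(M_{t+1}^i\mid\mathcal H_t)\le\Psi_t+\mathrm{Ent}(Y_t\mid Y_{t^-}),$$
where $Y_{t^-}$ is blank if $t^-$ does not exist. Conditioning on $o_t$ lowers the left side by at least $\mathbb I(Y_t;o_t\mid\mathcal H_t)$, and further conditioning cannot raise it. Therefore
$$\mathbb I(Y_t;o_t\mid\mathcal H_t)\le\Psi_t-\Psi_{t+1}+\mathrm{Ent}(Y_t\mid Y_{t^-}).$$
Let $e_t=\mathbb P(Y_t\ne Y_{t^-})$. The binary entropy of $e_t$ is at most $e_t\log(T+1)+1/T$. By Fano's inequality, the last term above is at most $e_t\log((T+1)|\mathcal Y|)+1/T$. Sum over $t$. The argument is unchanged for enlarged histories. ∎

### D.4 Proofs of Lemmas 5 and 6

We use Le Cam's two-point bound. Suppose that the regrets under two hypotheses sum to at least $x$ at every price. Suppose also that the laws of the $n$ valuations are within total variation $1/2$. Then the average regret is at least $nx/4$, even if the seller observes the valuations.

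**Lemma 5 for $k>3$.** As in [3], we hide a rare large value. Let $e=(2n)^{-1/k}$. The first law is a point mass at $e/4$. The second moves mass $e^k$ from there to $e^{1-k}/2$. Both satisfy Assumption 2, and their distance is at most $e$.

Prices above $e/4$ lose $e/4$ under the first law. All other prices lose at least $e/4$ under the second. The total variation is at most $ne^k=1/2$, so the two-point bound applies.

**Lemma 5 for $k\le3$.** We adapt the construction of [12]. Let $K=\max\{4,\lceil n^{1/3}\rceil\}$, $\delta=1/(8K)$, and $s_i=\frac14+\frac i{4K}$ for $0\le i\le K$. Let $\mu_0$ be the law on $\{0,s_0,\dots,s_K\}$ with $\mu_0([s_i,\infty))=1/(8s_i)$. Each $s_i$ carries mass at least $\delta$.

For $1\le i\le K$, obtain $\mu_i$ by moving mass $\delta$ from $s_{i-1}$ to $s_i$. These laws are within $W_\infty$-distance $1/(2K)$ of each other. Under $\mu_i$, every price outside $(s_{i-1},s_i]$ loses at least $\delta/4$.

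Let $n_i$ count the prices posted in that interval. Only these prices distinguish $\mu_i$ from $\mu_0$, each with divergence at most $6\delta^2$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_{\mu_i}n_i\le\frac nK+n\sqrt{\frac{3\delta^2n}K}\le\frac n2 .$$
The average regret is at least $n\delta/8\ge cn^{2/3}$. ∎

**Lemma 6.** Take two densities with continuously differentiable square roots, supported on $[0.1,0.2]$ and on $[0.4,0.5]$. By the intermediate value theorem, some mixture $f$ of them has the same best revenue on both intervals. Revenue is nondecreasing on $[0,0.1]$ and on $[0.2,0.4]$. So $f$ has two optimal prices, with sale probabilities $q_1>q_2$.

Let $\zeta$ have density $f$, and put $P=q^{-1/\tau}$. Let $\xi=P\zeta$ with probability $q$, and $\xi=-P\zeta/q$ otherwise. This law satisfies Assumption 2. Its density $\varphi$ obeys
$$\|\varphi\|_\infty\le q\|f\|_\infty,\qquad\int\big((\sqrt\varphi)'\big)^2\le2q^{1+2/\tau}\int\big((\sqrt f)'\big)^2 .$$

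Write $D(s)=\mathbb P(\xi\ge s)$, and let $r_0$ be the optimal revenue when $g=0$. It is attained with sale probabilities $qq_1$ and $qq_2$.

- When $g=\delta$, the optimum is at least $r_0+\delta qq_1$, and a price $p$ earns at most $r_0+\delta D(p-\delta)$.
- When $g=-\delta$, the optimum is at least $r_0-\delta qq_2$, and $p$ earns at most $r_0-\delta D(p+\delta)$.

For small $c_0$, the two regrets therefore sum to at least
$$\delta q\big(q_1-q_2-2\delta\|f\|_\infty\big)\ge\delta q(q_1-q_2)/2 .$$
The squared Hellinger distance between the two valuation laws is at most $4\delta^2\int((\sqrt\varphi)')^2=O(c_0^2/n)$. For small $c_0$, their $n$-fold products are within total variation $1/2$. The two-point bound completes the proof. ∎
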